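# State-constrained boundary control of semilinear parabolic equations with Sobolev nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical optimality conditions for parabolic boundary control with pointwise state constraints require a reaction term of class $C^1$. We show that, for a smooth domain and smooth diffusion coefficients, they persist below Lipschitz regularity. For an autonomous reaction term $\varphi(y)$, it is enough that $\varphi\in W^{1,q}_{loc}(\mathbb R)$ for some $q>2$ and that $\varphi$ be Lipschitz near its zeros. The potential in the adjoint equation is the ordinary derivative $\varphi'(\bar y)$. It exists almost everywhere, except at times when the whole optimal state $\bar y$ equals a zero at which $\varphi$ is not differentiable. At those times the potential lies between the Dini derivatives. Convex and decomposable control sets are both covered, as is a class of nonautonomous terms. The statement is false for every $q\le2$, even if $\varphi$ is positive and nondecreasing.

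## Keywords

Boundary control, pointwise state constraints, non-Lipschitz nonlinearities, Pontryagin's principle

## 1 THE CONTROL PROBLEM

The system to be controlled is

$$\partial_ty+Ay+\Phi(x,t,y)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+\Psi(y,v)=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{1}$$

Here $Q=\Omega\times]0,T[$, $\Sigma=\partial\Omega\times]0,T[$, and $\Omega\subset\mathbb R^N$ is a bounded connected open set of class $C^\infty$. The operator $Ay=-\sum D_j(a_{ij}(x)D_iy)$ is symmetric and uniformly elliptic, $a_{ij}\in C^\infty(\bar\Omega)$, and $y_0\in C(\bar\Omega)$. A *state* is a weak solution in $L^2(0,T;H^1(\Omega))\cap C(\bar Q)$. Uniqueness of the state is not assumed. The constraints are

$$v\in K_V\subset L^{\beta r}(\Sigma),\qquad g(x,t,y(x,t))\le0\ \text{ on }\bar Q, \tag{2}$$

where $r>N+1$ and $\beta\ge1$. Problem (P) is to minimize

$$J(y,v)=\int_QF(x,t,y)+\int_\Sigma G(y,v)+\int_\Omega H(x,y(x,T))$$

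over the pairs satisfying (1) and (2). Local solutions are understood in $C(\bar Q)\times L^{\beta r}(\Sigma)$.

In the assumptions below, $\eta$ is a nondecreasing function. The conditions on $\Phi(x,t,\cdot)$ are required for $(x,t)$ outside a fixed null set. An *equilibrium* is a number $\zeta$ such that $\Phi(\cdot,\cdot,\zeta)=0$ a.e. in $Q$.

- **(A1)** $\Phi$ is measurable in $(x,t)$, continuous in $y$, and $|\Phi|\le\eta(|y|)$. There is a Borel null set $Z\subset\mathbb R$, independent of $(x,t)$, outside which $\Phi(x,t,\cdot)$ is differentiable. Each real number lies in a bounded open interval $I$ of one of two types.
  - **(S)** $\Phi$ is Hölder continuous on $Q\times I$, $\inf_{Q\times I}|\Phi|>0$, and for some $q>2$ and $m\in L^q(I)$,
  $$|\Phi(x,t,y')-\Phi(x,t,y)|\le\int_y^{y'}m\qquad(y<y'\text{ in }I).$$
  - **(L)** $\Phi(x,t,\cdot)$ is Lipschitz on $I$, uniformly in $(x,t)$. Each of its zeros in $I$ is a point of differentiability or an equilibrium.
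- **(A2)** $F$ and $H$ are measurable in $(x,t)$, resp. $x$, and differentiable in $y$, with $|F|+|F'_y|+|H|+|H'_y|\le\eta(|y|)$. The functions $g$ and $g'_y$ are continuous on $\bar Q\times\mathbb R$.
- **(A3)** $\Psi$ and $G$ are continuous on $\mathbb R^2$ and differentiable in $y$, with
$$|\Psi|+|\Psi'_y|\le(1+|v|^\beta)\eta(|y|),\qquad |G|+|G'_y|\le(1+|v|^{\beta r})\eta(|y|).$$
In addition, one of the following holds.
  - **(C)** $K_V$ is convex, and $\Psi'_v,G'_v$ are continuous on $\mathbb R^2$, with $|\Psi'_v|\le(1+|v|^{\beta-1})\eta(|y|)$ and $|G'_v|\le(1+|v|^{\beta r-1})\eta(|y|)$.
  - **(D)** $K_V$ is decomposable: $v1_S+v'1_{\Sigma\setminus S}\in K_V$ for all $v,v'\in K_V$ and all measurable $S\subset\Sigma$.

The $C^1$ nonlinearities of Raymond (1996) satisfy (A1) with $Z=\emptyset$. Assumption (A1) also holds for:

- $\Phi=\varphi(y)$, where $\varphi\in W^{1,q}_{loc}(\mathbb R)$, $q>2$, is Lipschitz near each of its zeros, and in particular for every locally Lipschitz $\varphi$;
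- $\Phi=|y|^\alpha\operatorname{sgn}y-f(x,t)$, where $1/2<\alpha<1$ and $f$ is Hölder continuous and has no zero on $\bar Q$.

The main result is Theorem 6, which gives the optimality conditions under (A1)–(A3). Its central ingredient is Proposition 3: the state equation prevents a state from concentrating its values where $\Phi'_y$ is large. Proposition 7 shows that the condition $q>2$ is sharp.

## 2 PARABOLIC EQUATIONS WITH MEASURES AND SINGULAR POTENTIALS

The potential $\Phi'_y(\cdot,\bar y)$ may be unbounded above and below, so we begin with a linear theory that allows this.

Write $\xi=(x,t)$. Let $B(\xi,\rho)$ be the ball in $\bar Q$ for the distance $|x-x'|+|t-t'|^{1/2}$. Let $\sigma$ be the sum of Lebesgue measure on $Q$ and surface measure on $\Sigma$. A function given on only one of these sets is extended by zero to the other. Denote by $\mathcal K$ the space of $k\in L^1(\sigma)$ for which there are $C,\gamma>0$ with

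$$\int_{B(\xi,\rho)}|k|\,d\sigma\le C\rho^{N+\gamma}\qquad(\xi\in\bar Q,\ \rho>0). \tag{3}$$

It contains $L^\infty(Q)$. By Hölder's inequality it contains $L^r(\Sigma)$, with $\gamma=1-(N+1)/r$ and $C$ proportional to the $L^r$ norm.

Let $a$ be measurable on $Q\cup\Sigma$. Let $\nu$ be a finite measure on $\bar Q$, with restrictions $\nu_Q,\nu_\Sigma,\nu_T$ to $Q$, $\Sigma$ and $\bar\Omega\times\{T\}$. A weak solution of

$$-\partial_tp+Ap+ap=\nu_Q,\qquad \frac{\partial p}{\partial n_A}+ap=\nu_\Sigma,\qquad p(T)=\nu_T \tag{4}$$

is a function $p\in L^1(0,T;W^{1,1}(\Omega))$ such that $ap\in L^1(\sigma)$ and

$$\int_Q\Big(p\,\partial_t\phi+\sum a_{ij}D_jp\,D_i\phi\Big)+\int ap\phi\,d\sigma=\int\phi\,d\nu \tag{5}$$

for all $\phi\in C^1(\bar Q)$ vanishing at $t=0$.

Let $E(\xi,\xi')$ be the Green function of $\partial_t+A$ with the homogeneous conormal condition. It is zero for $t\le t'$. For $t>t'$ it is positive, smooth up to $\partial\Omega$, and satisfies (Eidel'man and Ivasishen, 1970)

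$$E+(t-t')^{1/2}|D_{x'}E|\le C(t-t')^{-N/2}\exp\Big(-\frac{|x-x'|^2}{C(t-t')}\Big). \tag{6}$$

Put

$$\mathcal Ef(\xi)=\int E(\xi,\xi')f(\xi')\,d\sigma(\xi'),\qquad \mathcal E^*\nu(\xi')=\int E(\xi,\xi')\,d\nu(\xi).$$

If $f|_Q\in L^\infty(Q)$ and $f|_\Sigma\in L^r(\Sigma)$, then $\mathcal Ef$ is the weak solution with source $f|_Q$, conormal derivative $f|_\Sigma$ and zero initial value.

**Theorem 1** *For $a\in\mathcal K$, problem (4) has exactly one weak solution $p$. It belongs to $L^{\delta'}(0,T;W^{1,d'}(\Omega))$ whenever*

$$\delta,d>1,\qquad \frac N{2d}+\frac1\delta<\frac12, \tag{7}$$

*where primes denote conjugate exponents. If $f\in\mathcal K$ and $z\in C(\bar Q)$ satisfies $z=-\mathcal E(az+f)$, then $pf\in L^1(\sigma)$ and*

$$\int z\,d\nu=-\int pf\,d\sigma. \tag{8}$$

The proof uses the next proposition. For $0\le k\in\mathcal K$, equip $\mathcal B_k=\{f:|f|\le k\}$ with the weak topology of $L^1(\sigma)$. This set is compact and metrizable.

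**Proposition 2** *Let $0\le k\in\mathcal K$.*

*(i) $\mathcal E$ is continuous from $\mathcal B_k$ into $C(\bar Q)$, and bounded from $L^r(\Sigma)$ into $C(\bar Q)$.*

*(ii) There is $\Lambda>0$ such that $\mathcal E(ke^{\Lambda t})\le\frac12e^{\Lambda t}$.*

*(iii) For $a,f\in\mathcal B_k$, the equation $z=-\mathcal E(az+f)$ has a unique solution $z(a,f)\in C(\bar Q)$. It depends continuously on $(a,f)\in\mathcal B_k^2$.*

*Proof.* By (6), $E$ is continuous off the diagonal and is bounded by $C\operatorname{dist}(\xi,\xi')^{-N}$. Summing (3) over dyadic annuli gives

$$\sup_\xi\int_{B(\xi,\rho)}E(\xi,\cdot)k\,d\sigma\le C\rho^\gamma. \tag{9}$$

Thus, on $\mathcal B_k$, $\mathcal E$ is a uniform limit of integral operators with continuous kernels. Such operators map weakly convergent sequences to uniformly convergent ones. The bound on $L^r(\Sigma)$ also follows from (9). This proves (i).

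As $\Lambda\to\infty$, the kernel $e^{-\Lambda(t-t')}E$ tends to zero uniformly away from the diagonal. Together with (9), this gives (ii).

By (ii), $z\mapsto\mathcal E(az)$ has norm at most $1/2$ for the norm $\sup e^{-\Lambda t}|z|$. Hence $z(a,f)$ exists, is unique, and is bounded uniformly in $(a,f)$. If $(a_n,f_n)\to(a,f)$, the sequence $z(a_n,f_n)$ is relatively compact by (i). Again by (i), each of its limit points solves the limit equation. ∎

*Proof of Theorem 1.* For $f\in\mathcal K$ the function $\mathcal E|f|$ is bounded. Fubini's theorem therefore gives

$$f\,\mathcal E^*\nu\in L^1(\sigma),\qquad\int f\,\mathcal E^*\nu\,d\sigma=\int\mathcal Ef\,d\nu. \tag{10}$$

First let $a=0$. By (6), the $W^{1,d'}(\Omega)$ norm of $E(\xi,(\cdot,t'))$ is at most $C(t-t')^{-1/2-N/(2d)}$. Under (7), $E(\xi,\cdot)$ is thus bounded in $L^{\delta'}(0,T;W^{1,d'}(\Omega))$, uniformly in $\xi$. It satisfies (5) with the Dirac mass at $\xi$ as datum. Integrating in $\xi$ shows that $\mathcal E^*\nu$ is a weak solution with the stated regularity, and that its trace on $\Sigma$ is given by the same integral. Testing (5) with $\phi=\mathcal Ef$, $f\in C_c^\infty(Q)$, proves uniqueness.

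For general $a$, it follows that the weak solutions are exactly the functions $p=\mathcal E^*\tilde\nu$, where $\tilde\nu$ is a finite measure satisfying

$$\tilde\nu=\nu-a(\mathcal E^*\tilde\nu)\sigma.$$

By (10) and Proposition 2(ii), the right side is a contraction for the norm $\int e^{\Lambda t}d|\tilde\nu|$. So there is exactly one such measure. Finally,

$$\int z\,d\nu-\int apz\,d\sigma=\int z\,d\tilde\nu=-\int p(az+f)\,d\sigma,$$

which is (8). ∎

## 3 THE NONLINEARITY ALONG A STATE

In this section (A1) holds and $y$ is any state. We use the cylinders

$$P_\rho=\{|x-x_0|<\rho,\ t_0-\rho^2<t<t_0\}.$$

The substitution $(x_0+\rho x,t_0+\rho^2t)$ turns $P_{c\rho}$ into a cylinder $\hat P_c$ of radius $c$ with vertex at the origin. It turns $A$ into $\rho^{-2}A_\rho$. For $\rho\le1$, the operators $A_\rho$ are uniformly elliptic and their coefficients are bounded in every $C^n$. The interior $W^{2,1}_s$ and Schauder estimates (Ladyženskaya, Solonnikov and Ural'ceva, 1968, Chapter IV) therefore hold with constants independent of the cylinder.

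**Proposition 3** *Let $I$ be an interval of type (S) and let $q>2$. Let $m:\mathbb R\to[0,\infty]$ be a Borel function in $L^q(\mathbb R)$ that vanishes outside a compact set $I_0\subset I$. Then $m(y)1_Q\in\mathcal K$.*

*Proof.* Fix an integer $n$ such that $\gamma:=1-2/q-2/n>0$. Since $y$ is uniformly continuous, there is $\rho_*\in]0,1]$ with the following property: if $\rho\le\rho_*$ and $P_{4\rho}\subset Q$ meets $y^{-1}(I_0)$, then $y(P_{4\rho})\subset I$. Call $P_\rho$ *interior* if $\rho\le\rho_*$ and $P_{4\rho}\subset Q$. We first prove that, for interior cylinders,

$$\int_{P_\rho}m(y)\le C\rho^{N+1+\gamma}\|m\|_{L^q}. \tag{11}$$

We may assume $y(P_{4\rho})\subset I$, since otherwise the integral is zero.

*Step 1: splitting the rescaled state.* Let $\tilde y$ and $f$ be the functions $y$ and $-\Phi(\cdot,y)$ in the rescaled variables, and put $Y=\rho^{-2}\tilde y$. Then

$$(\partial_t+A_\rho)Y=f,\qquad |f|\ge c>0\quad\text{in }\hat P_4.$$

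Both $\tilde y$ and $(\partial_t+A_\rho)\tilde y=\rho^2f$ are uniformly bounded. Hence $\tilde y$ is uniformly Hölder continuous on $\hat P_3$. By (S), $f$ is bounded in $C^{\alpha,\alpha/2}(\hat P_3)$ for some fixed $\alpha\in]0,1[$.

Let $Y_1$ solve $(\partial_t+A_\rho)Y_1=f$ in $\hat P_3$, with zero values on the parabolic boundary. Then $Y_2=Y-Y_1$ solves the homogeneous equation and is bounded by $C\rho^{-2}$. Consequently

$$\|Y_1\|_{C^{2+\alpha,1+\alpha/2}(\hat P_1)}\le C,\qquad \|Y_2\|_{C^{n+2}(\hat P_1)}\le C\rho^{-2}. \tag{12}$$

The operator $\partial_t+A_\rho$ is a combination, with bounded coefficients, of finitely many directional derivatives $\partial_\omega^i$. These are the first derivatives along the space and time axes, and the second derivatives along the spatial directions $e_j$ and $(e_j+e_l)/\sqrt2$, $j\ne l$. Since $|f|\ge c$, there is a fixed $c_1>0$ such that the sets

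$$U_{\omega,i}=\{\xi\in\hat P_1:|\partial_\omega^iY(\xi)|\ge4c_1\}$$

cover $\hat P_1$.

*Step 2: counting oscillations on a line.* Fix $(\omega,i)$, and let $S$ be the intersection of $\hat P_1$ with a line parallel to $\omega$. Divide $S$ into pieces of length at most $\tau\rho^{2/n}$, where $\tau\in]0,1[$ is chosen below.

On each piece, let $\pi$ be a Taylor polynomial of degree $n-1$ of $\partial^i_\omega Y_2$, plus one value of $\partial^i_\omega Y_1$. By (12),

$$|\partial_\omega^iY-\pi|\le C\tau^n+C\tau^{\alpha/2}\le c_1$$

for a small $\tau$ independent of $\rho$ and $S$. Within the piece, the set $\{|\pi|\ge3c_1\}$ consists of at most $2n$ intervals. It contains the points of $U_{\omega,i}$, and $|\partial_\omega^iY|\ge2c_1$ on it.

Thus $S\cap U_{\omega,i}$ is covered by at most $C\rho^{-2/n}$ intervals on which $|\partial_\omega^iY|\ge2c_1$.

*Step 3: integration over one interval.* Let $S'$ be such an interval, with arclength $s$. If $i=1$, then $|Y'|\ge2c_1$ on $S'$. If $i=2$, then $Y''$ has constant sign, so $|Y'(s)|\ge2c_1|s-s_0|$ for some $s_0\in\overline{S'}$. In both cases $Y$ has at most two intervals of monotonicity in $S'$. Hölder's inequality and a change of variable give

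$$\int_{S'}m(\rho^2Y)\le\Big(\int_{S'}m(\rho^2Y)^q|Y'|\Big)^{1/q}\Big(\int_{S'}|Y'|^{-1/(q-1)}\Big)^{1-1/q}\le C\rho^{-2/q}\|m\|_{L^q}.$$

The second factor is bounded because $1/(q-1)<1$.

We sum over the intervals, integrate over the lines and sum over $(\omega,i)$. This bounds $\int_{\hat P_1}m(\tilde y)$ by $C\rho^{-2/q-2/n}\|m\|_{L^q}$. Multiplying by $\rho^{N+2}$ gives (11).

*Step 4: summation up to the boundary.* Put $d_0(x,t)=\min(\operatorname{dist}(x,\partial\Omega),\sqrt t)$ on $Q$. For each $\rho\le\rho_*$, cover $Q$ up to a null set by a grid of cylinders of radius $\rho$, with bounded overlap and top times $T,T-\rho^2,\dots$ A grid cylinder that meets $\{d_0\ge5\rho\}$ is interior.

Let $B=B(\xi,R)\cap Q$ with $R\le\rho_*$, and put $\rho_j=2^{-j}R$. The set $B\cap\{d_0\ge5R\}$ meets boundedly many grid cylinders of radius $R$. For $j\ge1$, the grid cylinders of radius $\rho_j$ that meet $B\cap\{5\rho_j\le d_0<10\rho_j\}$ lie in $B(\xi,4R)\cap\{d_0\le12\rho_j\}$. This set has volume at most $CR^{N+1}\rho_j$, so there are at most $C(R/\rho_j)^{N+1}$ such cylinders. By (11),

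$$\int_Bm(y)\le C\|m\|_{L^q}\sum_{j\ge0}R^{N+1}\rho_j^\gamma\le CR^{N+1+\gamma}\|m\|_{L^q}.$$

A finite covering deals with larger balls. ∎

Define the set of *singular rest times* of $y$ by

$$\mathcal R(y)=\{t:\ y(\cdot,t)\equiv\zeta\text{ on }\Omega\text{ for some equilibrium }\zeta\in Z\}.$$

**Proposition 4** *(i) There are $h_0>0$ and $0\le k\in\mathcal K$ such that, for a.e. $\xi\in Q$,*

$$|\Phi(\xi,y(\xi)+h)-\Phi(\xi,y(\xi))|\le k(\xi)|h|\qquad(|h|\le h_0). \tag{13}$$

*(ii) $\Phi'_y(x,t,y(x,t))$ exists for almost every $(x,t)\in Q$ with $t\notin\mathcal R(y)$.*

Part (ii) uses the following unique continuation property. It is a direct consequence of the two-sphere one-cylinder inequality of Escauriaza, Fernández and Vessella (2006, Theorem 2).

**(UC)** *Let $u\in W^{2,1}_2(P_{4\rho})$ be continuous on $\overline{P_{4\rho}}\subset Q$ and satisfy $|\partial_tu+Au|\le L|u|$. If $u(\cdot,t_0)$ vanishes to infinite order at $x_0$, then $u(x,t_0)=0$ for $|x-x_0|<\rho$.*

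*Proof of Proposition 4.* (i) Cover $y(\bar Q)$ by finitely many intervals $I_j$ from (A1). For small $h_0$, the sets $I'_j=\{\zeta:[\zeta-h_0,\zeta+h_0]\subset I_j\}$ still cover $y(\bar Q)$.

If $I_j$ has type (L), then (13) holds with a constant where $y\in I'_j$. If it has type (S), then (13) holds there with $m^*(y)$, where $m^*$ is the uncentered Hardy–Littlewood maximal function of $m1_{I_j}$. Since $m^*\in L^q(\mathbb R)$, Proposition 3 applies to $m^*1_{I'_j}$. Let $k$ be the sum of these bounds.

(ii) The gradient of a Sobolev function vanishes a.e. on the preimage of a Borel null set (Lieb and Loss, 2001, Theorem 6.19). Since $y\in W^{2,1}_{s,loc}(Q)$ for all finite $s$, we have $\partial_ty=0$ and $Dy=0$ a.e. on $y^{-1}(Z)$. The same fact, applied to $Dy$ on time slices, gives $D^2y=0$ a.e. there. By (1), $\Phi(\cdot,y)=0$ a.e. on $y^{-1}(Z)$.

Let $(x_0,t_0)$ be a point where the derivative does not exist, and put $\zeta=y(x_0,t_0)\in Z$. After discarding a null set, we may assume that $\Phi(x_0,t_0,\zeta)=0$ and that $\{Dy=0\}$ has density one at $(x_0,t_0)$ with respect to the cylinders $P_\rho$. Then $\zeta$ lies in an interval of type (L) and is an equilibrium. Since $\Phi(\cdot,y)$ is bounded, $u=y-\zeta$ satisfies $|\partial_tu+Au|\le L|u|$ throughout $Q$, for some $L$.

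We claim that $M(\rho)=\sup_{P_\rho}|u|$ is $O(\rho^n)$ for every $n$. We may assume $M>0$, and it suffices to prove $M(\rho/2)/M(\rho)\to0$ as $\rho\to0$. The functions

$$u_\rho(x,t)=u(x_0+\rho x,t_0+\rho^2t)/M(\rho)$$

satisfy $|u_\rho|\le1$ and $|(\partial_t+A_\rho)u_\rho|\le L\rho^2$ in $\hat P_1$. So they and their spatial gradients are bounded and equicontinuous on the closure of $\hat P_{1/2}$.

Any limit $u_0$ as $\rho\to0$ has $Du_0=0$, by the density property. The equation then gives $\partial_tu_0=0$. Since $u_0(0,0)=0$, we get $u_0=0$, which proves the claim.

By (UC), $u(\cdot,t_0)$ vanishes near $x_0$. Applying (UC) along chains of balls shows that it vanishes on the connected set $\Omega$. Hence $t_0\in\mathcal R(y)$. ∎

## 4 OPTIMALITY CONDITIONS

Let $(\bar y,\bar v)$ be a local solution of (P). Put $\bar g=g(\cdot,\bar y)$, $\bar g_y=g'_y(\cdot,\bar y)$ and

$$\ell(z)=\int_QF'_y(\cdot,\bar y)z+\int_\Sigma G'_y(\bar y,\bar v)z+\int_\Omega H'_y(\cdot,\bar y(T))z(T).$$

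To each $v\in K_V$ we attach a pair $(f_v,j_v)\in L^r(\Sigma)\times\mathbb R$:

$$\begin{aligned}
&\text{(C):}&f_v&=\Psi'_v(\bar y,\bar v)(v-\bar v),&j_v&=\int_\Sigma G'_v(\bar y,\bar v)(v-\bar v),\\
&\text{(D):}&f_v&=\Psi(\bar y,v)-\Psi(\bar y,\bar v),&j_v&=\int_\Sigma\big(G(\bar y,v)-G(\bar y,\bar v)\big).
\end{aligned}$$

Let $\Theta(\cdot,h)$ equal $\Phi(\cdot,\bar y+h)-\Phi(\cdot,\bar y)$ on $Q$, and $\Psi(\bar y+h,\bar v)-\Psi(\bar y,\bar v)$ on $\Sigma$. Let $\mathcal A$ be the set of measurable functions $a$ such that

$$\liminf_{h\to0}\frac{\Theta(\cdot,h)}h\le a\le\limsup_{h\to0}\frac{\Theta(\cdot,h)}h\qquad\sigma\text{-a.e.}$$

The implicit function theorem is not available under (A1). We therefore prove a multiplier rule that uses only (13).

**Theorem 5** *Assume (A2) and (A3). Let $\Phi$ be measurable in $(x,t)$, continuous in $y$ and bounded by $\eta(|y|)$, and let (13) hold at $\bar y$ with $k\in\mathcal K$. Then there are $a\in\mathcal A\subset\mathcal K$, $\lambda\ge0$ and a measure $\mu\ge0$ on $\bar Q$ such that $\lambda+\mu(\bar Q)=1$ and*

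$$\lambda\big(\ell(z(a,f_v))+j_v\big)+\int\big(\bar g+\bar g_y\,z(a,f_v)\big)d\mu\ge0\qquad(v\in K_V). \tag{14}$$

*Proof.* On $\Sigma$, take $k=\eta(\|\bar y\|_\infty+h_0)(1+|\bar v|^\beta)$. Then $|\Theta(\cdot,h)|\le k|h|$ for $|h|\le h_0$, and $\mathcal A$ is a nonempty compact subset of $\mathcal B_k$. Let $W$ be the convex hull of the pairs $(f_v,j_v)$. Define

$$M(a,f,j)=\max\Big\{\ell(z(a,f))+j,\ \max_{\bar Q}\big(\bar g+\bar g_y\,z(a,f)\big)\Big\}.$$

This function is continuous in $a\in\mathcal B_k$ and convex in $(f,j)$.

It suffices to find $a\in\mathcal A$ with $M(a,\cdot)\ge0$ on $W$. For such an $a$, the pairs $(\ell(z(a,f))+j,\ \bar g+\bar g_yz(a,f))$ form a convex subset of $\mathbb R\times C(\bar Q)$ that misses the open negative cone. Separation then gives (14). Suppose, for a contradiction, that there is no such $a$.

*Step 1: a descent direction depending continuously on the potential.* By compactness, finitely many open sets of the form $\{a:M(a,f,j)<0\}$, with $(f,j)\in W$, cover $\mathcal A$. A partition of unity and convexity give $v_1,\dots,v_n\in K_V$ and a continuous map $\vartheta$ from $\mathcal A$ into the unit simplex $\Delta\subset\mathbb R^n$ such that

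$$M(a,f_{\vartheta(a)},j_{\vartheta(a)})<0\quad(a\in\mathcal A),\qquad\text{where }(f_\theta,j_\theta)=\sum_i\theta_i(f_{v_i},j_{v_i}). \tag{15}$$

Extend $\vartheta$ continuously to $\mathcal B_k$, using Tietze's theorem and the projection onto $\Delta$. With $\Lambda$ from Proposition 2(ii), put

$$C_0=1+\max_{\theta\in\Delta}\|\mathcal Ef_\theta\|_\infty,\qquad R=2C_0e^{\Lambda T},\qquad w=|\bar v|+\sum_i|v_i|.$$

*Step 2: control variations.* For small $\varepsilon>0$ we construct controls $v_{\varepsilon,\theta}\in K_V$ with $|v_{\varepsilon,\theta}|\le w$, depending continuously on $\theta\in\Delta$ in $L^{\beta r}(\Sigma)$. As $\varepsilon\to0$, they satisfy $v_{\varepsilon,\theta}\to\bar v$ in $L^{\beta r}(\Sigma)$ and

$$\Big\|\mathcal E\Big(\frac{\Psi(y,v_{\varepsilon,\theta})-\Psi(y,\bar v)}\varepsilon-f_\theta\Big)\Big\|_\infty+\Big|\int_\Sigma\frac{G(y,v_{\varepsilon,\theta})-G(y,\bar v)}\varepsilon-j_\theta\Big|\to0, \tag{16}$$

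uniformly for $\theta\in\Delta$ and $\|y-\bar y\|_\infty\le R\varepsilon$.

In case (C), take $v_{\varepsilon,\theta}=\bar v+\varepsilon\sum\theta_i(v_i-\bar v)$. The two quotients in (16) are dominated by $C(1+w^\beta)\in L^r$ and $C(1+w^{\beta r})\in L^1$. So (16) follows from dominated convergence and Proposition 2(i).

In case (D), let $\varepsilon<1/n$ and $\kappa\ge1$. Let $\Sigma_i$ be the part of $\Sigma$ where the fractional part of $\kappa t$ lies in $[\frac{i-1}n,\frac{i-1}n+\varepsilon\theta_i[$. Take $v_{\varepsilon,\theta}=v_i$ on $\Sigma_i$, and $v_{\varepsilon,\theta}=\bar v$ elsewhere. The union of the $\Sigma_i$ has measure at most $C\varepsilon$.

For fixed $\varepsilon$, if $\kappa\to\infty$ and $\theta\to\theta^0$, then $1_{\Sigma_i}\to\varepsilon\theta^0_i$ weakly-star in $L^\infty(\Sigma)$. By Proposition 2(i) and compactness of $\Delta$, we can choose $\kappa=\kappa(\varepsilon)$ so that, for $y=\bar y$, the left side of (16) is at most $\varepsilon$ for all $\theta$.

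Replacing $\bar y$ by $y$ changes the two quotients by at most $CR(1+w^\beta)1_{\cup\Sigma_i}$ and $CR(1+w^{\beta r})1_{\cup\Sigma_i}$. These tend to zero in $L^r$ and $L^1$ respectively, which proves (16).

*Step 3: a fixed point.* Let $R\varepsilon\le h_0$ and $\varepsilon<1$. Define $s_\varepsilon(\xi,h)=\Theta(\xi,h)/h$ for $\varepsilon^2\le|h|\le h_0$, and interpolate affinely on $[-\varepsilon^2,\varepsilon^2]$. For $z$ in

$$\mathcal D=\{z\in C(\bar Q):|z|\le2C_0e^{\Lambda t}\},$$

put $a_\varepsilon[z]=s_\varepsilon(\cdot,\varepsilon z)$. This defines a continuous map from $\mathcal D$ into $\mathcal B_k$, and

$$|\varepsilon^{-1}\Theta(\cdot,\varepsilon z)-a_\varepsilon[z]z|\le2\varepsilon k. \tag{17}$$

With $y=\bar y+\varepsilon z$ and $v=v_{\varepsilon,\vartheta(a_\varepsilon[z])}$, set

$$\mathcal T_\varepsilon z=-\varepsilon^{-1}\mathcal E\,\Theta(\cdot,\varepsilon z)-\varepsilon^{-1}\mathcal E\big(\Psi(y,v)-\Psi(y,\bar v)\big).$$

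The first term is bounded by $C_0e^{\Lambda t}$, by Proposition 2(ii). For small $\varepsilon$ the second is bounded by $C_0$, by (16). Thus $\mathcal T_\varepsilon$ maps $\mathcal D$ into itself.

For fixed $\varepsilon$, the arguments of $\mathcal E$ are dominated by a single element of $\mathcal K$, and they depend continuously on $z$ in $L^1(\sigma)$. By Proposition 2(i), $\mathcal T_\varepsilon$ is continuous and has relatively compact range. Schauder's theorem gives a fixed point $z_\varepsilon$. By the definition of $\mathcal T_\varepsilon$, the corresponding pair $(y_\varepsilon,v_\varepsilon)$ solves (1).

*Step 4: passage to the limit.* Along a sequence $\varepsilon\to0$, the functions $a_\varepsilon=a_\varepsilon[z_\varepsilon]$ converge in $\mathcal B_k$ to some $a$. For each $\tau\in]0,h_0]$, they eventually lie between the infimum and the supremum of $\Theta(\cdot,h)/h$ over $0<|h|\le\tau$. These bounds pass to the weak limit. Letting $\tau\to0$ gives $a\in\mathcal A$.

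By (16) and (17), $z_\varepsilon+\mathcal E(a_\varepsilon z_\varepsilon+f_{\vartheta(a_\varepsilon)})\to0$ uniformly. Proposition 2(ii) and (iii) then give $z_\varepsilon\to z:=z(a,f_{\vartheta(a)})$ uniformly. By (16), dominated convergence and the continuity of $g'_y$,

$$J(y_\varepsilon,v_\varepsilon)=J(\bar y,\bar v)+\varepsilon\big(\ell(z)+j_{\vartheta(a)}\big)+o(\varepsilon),$$

$$g(\cdot,y_\varepsilon)=(1-\varepsilon)\bar g+\varepsilon(\bar g+\bar g_yz)+o(\varepsilon)\quad\text{uniformly on }\bar Q.$$

By (15), these pairs are eventually feasible and have smaller cost than $(\bar y,\bar v)$. They converge to $(\bar y,\bar v)$, which contradicts local optimality. ∎

Combining this rule with Sections 2 and 3 gives the main result.

**Theorem 6** *Assume (A1)–(A3), and let $(\bar y,\bar v)$ be a local solution of (P). Then $\Phi'_y(x,t,\bar y(x,t))$ exists for a.e. $(x,t)$ with $t\notin\mathcal R(\bar y)$. Moreover, there exist:*

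- *a function $a$ on $Q$, belonging to $\mathcal K$, which equals this derivative a.e. for $t\notin\mathcal R(\bar y)$, and lies between the lower and upper Dini derivatives of $\Phi(x,t,\cdot)$ at $\bar y(x,t)$ a.e. for $t\in\mathcal R(\bar y)$;*
- *a number $\lambda\ge0$ and a Radon measure $\mu\ge0$ on $\bar Q$;*
- *a function $p$ in $L^{\delta'}(0,T;W^{1,d'}(\Omega))$ for all $(\delta,d)$ satisfying (7);*

*such that*

$$\lambda+\mu(\bar Q)=1,\qquad\int\bar g\,d\mu=0, \tag{18}$$

*and, in the sense of (5),*

$$\begin{aligned}
&-\partial_tp+Ap+ap+\lambda F'_y(\cdot,\bar y)+\bar g_y\mu_Q=0,\\
&\frac{\partial p}{\partial n_A}+\Psi'_y(\bar y,\bar v)p+\lambda G'_y(\bar y,\bar v)+\bar g_y\mu_\Sigma=0,\\
&p(T)=-\lambda H'_y(\cdot,\bar y(T))-\bar g_y\mu_T.
\end{aligned} \tag{19}$$

*For every $v\in K_V$,*

$$\int_\Sigma\big(\lambda G'_v(\bar y,\bar v)+p\Psi'_v(\bar y,\bar v)\big)(v-\bar v)\ge0\qquad\text{in case (C)}, \tag{20}$$

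$$\int_\Sigma\big(\lambda G(\bar y,v)+p\Psi(\bar y,v)\big)\ge\int_\Sigma\big(\lambda G(\bar y,\bar v)+p\Psi(\bar y,\bar v)\big)\qquad\text{in case (D)}. \tag{21}$$

*Suppose in addition that, for some $v\in K_V$, the solution (in the sense of Proposition 2) of*

$$\partial_tz+Az+az=0,\qquad\frac{\partial z}{\partial n_A}+\Psi'_y(\bar y,\bar v)z+f_v=0,\qquad z(0)=0$$

*satisfies $\bar g+\bar g_yz<0$ on $\bar Q$. Then $\lambda>0$, and the multipliers can be rescaled so that $\lambda=1$.*

*Proof.* Proposition 4(i) allows us to apply Theorem 5. The resulting $a\in\mathcal A$ equals $\Psi'_y(\bar y,\bar v)$ on $\Sigma$. By Proposition 4(ii), it has the stated form on $Q$. Taking $v=\bar v$ in (14) gives $\int\bar g\,d\mu\ge0$, and (18) follows because $\bar g\le0$.

Let $p$ solve (4) with $\nu=-\lambda\ell-\bar g_y\mu$, where $\ell$ is regarded as a measure. Theorem 1 gives (19) and the regularity of $p$. By (8), inequality (14) becomes $\lambda j_v+\int_\Sigma pf_v\ge0$, which is (20) or (21).

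If $\lambda=0$, then $\mu(\bar Q)=1$, and (14) rules out $\bar g+\bar g_yz<0$. ∎

In particular, $a=\Phi'_y(\cdot,\bar y)$ a.e. in $Q$ if no equilibrium belongs to $Z$, or if $\bar y(\cdot,t)$ is nonconstant for a.e. $t$.

**Remark** If $g(\cdot,0,y_0)<0$ on $\bar\Omega$, then (18) shows that $\mu$ is carried by $\{t>0\}$. Raymond (1996) states this while allowing initial contact, but it can then fail. Take $\Phi=F=H=y_0=0$, $\Psi=G=-v$ and $g=y-t^2$, and let $K_V$ consist of the constants in $[0,1]$. The mean of $y(\cdot,t)$ is $vt|\partial\Omega|/|\Omega|$, so only $v=0$ is feasible. Then $\mu$ is carried by $\{t=0\}$, $p=0$, and (20) forces $\lambda=0$.

We next show that the exponent in (S) cannot be lowered.

**Proposition 7** *Let $A=-\Delta$, $0\in\Omega$, $\Psi=-v$ and $g\equiv-1$. In each case below there is a problem (P) satisfying (A2) and (A3)(C), with $\Phi=\varphi(y)\ge1/2$ nondecreasing, and a global solution for which $a=\varphi'(\bar y)$ exists a.e., but (18)–(20) cannot be satisfied.*

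*(a) $\varphi\in W^{1,2}_{loc}(\mathbb R)$.*

*(b) $\varphi\in W^{1,q}_{loc}(\mathbb R)$ for all $q<2$, and $a=0$ a.e.*

*Proof.* Condition (18) forces $\mu=0$ and $\lambda=1$. In both cases $\bar y=y_0$ will depend only on $x_1$, and $\bar v=\partial\bar y/\partial n$. Write $x=(x_1,x')$. Fix a compact box $[-\tau,\tau]\times X\subset Q$ with nonempty interior, where $X$ is a box in the variables $(x',t)$.

(a) Let $\varphi(0)=1$, with $\varphi'(s)=s^{-1/2}/|\log s|$ on $]0,1/2[$ and $\varphi'=0$ elsewhere. Then $\varphi'\in L^2(\mathbb R)$. Let $\bar y(x_1)$ be an even solution of $\bar y''=\varphi(\bar y)$ with $\bar y(0)=\bar y'(0)=0$. Take $J=\int_Qy$ and $K_V=\{\bar v+\varepsilon:0\le\varepsilon\le1\}$. The comparison principle shows that $(\bar y,\bar v)$ is optimal.

Since $x_1^2/2\le\bar y\le Cx_1^2$, the potential $a(x_1)\ge0$ is comparable to $1/(|x_1|\,|\log|x_1||)$ near $0$. Suppose that (19) has a weak solution $p$. Then $u=-p$ satisfies $au\in L^1(Q)$ and

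$$-\partial_tu-\Delta u=1-au,$$

with zero Neumann and terminal data.

We first check that $u\ge0$. Let $\chi$ be smooth, convex and Lipschitz, zero on $[0,\infty[$ and positive elsewhere. Approximate $1-au$ in $L^1(Q)$ by $f_n\in C_c^\infty(Q)$. The corresponding smooth solutions $u_n$ tend to $u$ in $L^1(Q)$, by Theorem 1 and (10). They satisfy $\int_\Omega\chi(u_n(t))\le\int_t^T\!\int_\Omega\chi'(u_n)f_n$. In the limit, for a.e. $t$,

$$\int_\Omega\chi(u(t))\le\int_t^T\!\!\int_\Omega\chi'(u)(1-au)\le0.$$

Hence $u\ge0$.

Since $D_1u\in L^1(Q)$, the map $x_1\mapsto u(x_1,\cdot)\in L^1(X)$ is continuous. It vanishes at $0$, because $au$ is integrable and $a$ is not integrable near $0$. Choose $0\le\phi\in C_c^\infty(\operatorname{int}X)$ with integral $1$, and put $U(x_1)=\int_Xu\phi$. Then

$$U''=aU-1+\int_Xu\,(\partial_t\phi-\Delta_{x'}\phi).$$

The right side is integrable, so $U\in C^1$. Since $U\ge0$ and $U(0)=0$, we have $U'(0)=0$. As $x_1\to0$, both $aU$ and the last integral tend to zero. Thus $U''\le-1/2$ near $0$, which contradicts $U\ge0$.

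(b) Let $\varphi(s)=1-\min(s^-,1/4)^{1/2}$, $\bar y=x_1^2/2$ and $K_V=\{\bar v-\varepsilon:0\le\varepsilon\le1\}$. Then $a=0$ for $x_1\ne0$. A state $y$ for the control $\bar v-\varepsilon$, $\varepsilon>0$, satisfies

$$\bar y-y=\varepsilon\,\mathcal E1_\Sigma-\mathcal Ef,\qquad f=\min(y^-,1/4)^{1/2}1_Q.$$

We claim that $\int_Qf\ge c\varepsilon$, with $c>0$ independent of $\varepsilon$. Choose $0<c_0\le\min(1/4,\tau^2/2)$ such that $\mathcal E1_\Sigma\ge4c_0$ on the box. By (6), $\int_X\mathcal Ef(x_1,\cdot)\le C\int_Qf$ for all $|x_1|\le\tau$.

Suppose $C\int_Qf\le c_0\varepsilon|X|$. By Chebyshev's inequality, for each $|x_1|\le\tau$ we have $\bar y-y\ge2c_0\varepsilon$ on at least half of $X$. If $x_1^2\le2c_0\varepsilon$, then $f\ge(c_0\varepsilon)^{1/2}$ on that set. Integration gives $\int_Qf\ge c_0|X|\varepsilon$. So the claim holds whether or not the supposition does.

Put $\kappa=c/|\Sigma|$ and $J=\int_\Omega y(T)-(1-\kappa)\int_\Sigma v$. Integrating the equation for $\bar y-y$ over $Q$ gives

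$$J(y,\bar v-\varepsilon)-J(\bar y,\bar v)=\int_Qf-\kappa\varepsilon|\Sigma|\ge0.$$

Thus $(\bar y,\bar v)$ is optimal. However, (19) gives $p\equiv-1$, and the left side of (20) equals $-\kappa\varepsilon|\Sigma|<0$. ∎

Theorem 6 extends Theorem 4 of Raymond (1996), subject to the Remark above. Here the regularity of $\Omega$ and $A$ is read as $C^\infty$, the continuity of $\Psi'_v,G'_v,g'_y$ is made explicit, and the qualification condition is written with $v-\bar v$. Pontryagin principles for state-constrained parabolic boundary control are due to Casas (1997) and Raymond and Zidani (1998). They treat more general constraints and less regular operators, but need a reaction term of class $C^1$ in $y$.

For Lipschitz nonlinearities, regularization places the potential in Clarke's generalized gradient (Barbu, 1984; Tiba, 1990). That set can equal $[0,1]$ at every point, whereas Theorem 6 identifies the potential outside the singular rest times. Sharper systems, called strongly stationary, were obtained for directionally differentiable nonlinearities and distributed controls by Meyer and Susu (2017) and Christof, Clason, Meyer and Walther (2018). Nhu and Son (2023) treat a single kink with constrained distributed and boundary controls, under a qualification condition.

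The closest works below Lipschitz regularity concern monotone elliptic equations without state constraints. Christof (2024) treats $|y|^\alpha\operatorname{sgn}y$ for all $\alpha\in]0,1[$, including dead cores, which (A1) does not cover. His adjoint equation is posed in a weighted space. Christof and Kowalczyk (2023) optimize over nonlinearities in $H^1_{loc}$, and differentiate after proving that the optimal one has a regulated derivative. They also use the vanishing of derivatives on level sets, as in the first step of Proposition 4(ii). To our knowledge, Proposition 3, the resulting optimality conditions for the class (A1), and the threshold $q=2$ are new.

Several devices are borrowed. Section 2 is a Kato-class perturbation argument; compare Zhang (1996). Local polynomial approximation of a smooth function follows Yomdin (1983), and the one-dimensional estimate is of van der Corput type. Passing from a density point to a zero of infinite order follows de Figueiredo and Gossez (1992). Fixed-point proofs of nonsmooth multiplier rules go back to Halkin (1976) and Sussmann (2008). Fixed points on difference-quotient potentials are standard in controllability (Fabre, Puel and Zuazua, 1995). The variations in case (D) are diffuse perturbations, as in Casas (1997) and Raymond and Zidani (1998).
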